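# How Many Double Kernels Does Quantile Regression Need?

Claude

*Autonomous unpublished manuscript*

The double-kernel method of Yu and Jones estimates a conditional distribution function from the product of a covariate weight and a response kernel, and then inverts the estimate. We find the best rate attainable by any sum of $m$ such products chosen without reference to the responses. Suppose that there are $d$ covariates with an evenly spread design, that all quantile curves have Hölder smoothness $\beta$, and that the conditional distribution functions have smoothness $\alpha\in[1,\beta]$ in the response, with densities bounded below near the target quantile. At an interior point, the best worst-case mean squared error then has exact order $n^{-2s/(2s+d)}$, where

$$s=\min\{\beta,\ \alpha(1+d^{-1}+\cdots+d^{1-m})\}.$$

This holds for the distribution function and, under a mild kurtosis condition, for the least accurate root of the quantile equation. With one covariate, exactly $\lceil\beta/\alpha\rceil$ products are needed to match check function minimization. When $\alpha=1$ and $\beta=2$, no single double kernel improves on $n^{-2/3}$, whereas two give $n^{-4/5}$. For the same smoothness, the number needed grows like $\log_2\log n$ with two covariates, and no number suffices with three or more.

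KEY WORDS: Check function; Conditional quantile; Double kernel; Linear estimator; Minimax lower bound; Rank.

## 1. INTRODUCTION

There are two standard ways of estimating the $p$th conditional quantile $q_p(x)$ of a response $Y$ given $X=x$. One minimizes a local sum of check functions. The other estimates the conditional distribution function $F(y|x)$ and solves for the level $p$. Yu and Jones (1998) developed local linear versions of both and recommended the second, in the double-kernel form

$$\tilde F_{h,\delta}(y)=\sum_{i=1}^n w_i(h)\,\Omega\Big(\frac{y-Y_i}{\delta}\Big).\tag{1}$$

Here the $w_i(h)$ are regression weights at $x$, the function $\Omega$ is an integrated kernel, and $h$ and $\delta$ are the horizontal and vertical bandwidths. For sufficiently smooth distributions and one covariate, they obtained mean squared error (MSE) of order $n^{-4/5}$ by either route. The bias involves $q_p''$ in one case and $\partial^2F/\partial x^2$ in the other.

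A simple example shows that this difference matters. If $Y=bX+\varepsilon$, with $\varepsilon$ independent of $X$, then $q_p''=0$ but $\partial^2F/\partial x^2=b^2f_\varepsilon'(y-bx)$. A slope turns roughness of the error density into roughness in the covariate direction. One may ask whether better weights, a better $\Omega$, or a combination of several estimators (1) can overcome this.

Rates for check function estimators were obtained by Chaudhuri (1991), Fan, Hu, and Truong (1994), and Guerre and Sabbah (2012). Estimators of the form (1), often with an indicator in place of $\Omega$, were studied by Stone (1977), Hall, Wolff, and Yao (1999), and Li and Racine (2008). Pic, Dombry, Naveau, and Taillardat (2023) and Schmidt-Hieber and Zamolodtchikov (2024) proved minimax optimality of such estimators under integrated losses, but they assumed smoothness in $x$ of $F$ itself. The gains from vertical smoothing found by Yu and Jones (1998), Hansen (2004), and Fernandes, Guerre, and Horta (2021) are of second order. It is also well known that linear estimators can have suboptimal rates in other problems (Donoho and Johnstone 1998; Korostelev and Tsybakov 1993). We know of no earlier result relating the attainable rate to the number of product terms.

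Our purpose is to find that relation. We say that an estimator of $F(y|x)$ has *rank at most $m$* if

$$\hat F(y)=c(y)+\sum_{l=1}^m\sum_{i=1}^n w_{li}(y)\,\Omega_l(y,Y_i).\tag{2}$$

The constant, the weights, and the measurable functions $\Omega_l$ are arbitrary. They may depend on $n$, $p$, $x$, $y$, and the whole design, but they must be chosen without using the responses. Thus (1) has rank 1 for all such choices of kernels, bandwidths, and polynomial degree. We write $m=\infty$ when the rank is unrestricted, and we then call the estimator *linear*.

For $d$ covariates, and smoothness indices $\alpha$ and $\beta$ defined in Section 2.1, put $\gamma_0=0$ and

$$\gamma_m=\sum_{j=0}^{m-1}d^{-j},\qquad s=\min(\beta,\alpha\gamma_m),\qquad r_m=n^{-s/(2s+d)}.\tag{3}$$

Under the conditions of that section, the best worst-case MSE at rank $m$ and an interior point is of order $r_m^2$. For $d=1$, $\alpha=1$, and $\beta=2$, an optimal estimator of rank 2 is

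$$\tilde F_{h,h}+\big(\tilde F_{h^2,h^2}-\tilde F_{h^2,h}\big),\qquad h=n^{-1/5},\tag{4}$$

with suitable kernels. Without vertical smoothing, any combination of estimators (1) collapses to rank 1. So in this problem vertical smoothing improves the rate of convergence.

Section 2 gives the setting and the check function benchmark. Section 3 constructs the estimators, and Section 4 shows that their rates cannot be improved. Proofs are in the Appendix.

## 2. CHECK FUNCTION MINIMIZATION

### 2.1 The Setting

Fix $p\in(0,1)$, $x\in[0,1]^d$, and $1\le\alpha\le\beta$. Fix also a constant $M$, sufficiently large in terms of $p,d,\alpha,\beta$. All probabilities are conditional on the design $X_1,\dots,X_n\in[0,1]^d$. The $Y_i$ are independent, with distribution functions $F(\cdot|X_i)$ and densities $f(\cdot|X_i)$.

The Hölder norm $\|\cdot\|_\beta$ is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of highest order. We use four conditions.

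1. Each cube in $[0,1]^d$ of volume $v\ge(\log n)^2/n$ contains between $nv/M$ and $Mnv$ design points.
2. For every $\tau\in(0,1)$, $\|q_\tau(\cdot)-q_\tau(x)\|_\beta\le M$.
3. For every $z$, $\|F(\cdot|z)\|_\alpha\le M$.
4. For every $z$, $|q_p(z)|\le M$, and $f(y|z)\ge1/M$ when $|y-q_p(z)|\le1$.

Condition 1 is assumed throughout. For a sample from a density bounded away from zero and infinity, it holds almost surely for large $n$ and suitable $M$, by Bernstein's inequality on dyadic cubes. Condition 3 implies $f\le M$, and for $\alpha=1$ it asks only for a bounded density.

Let $\mathcal P$ be the class of conditional laws satisfying Conditions 2–4. Positive constants $c$ and $C$ do not depend on $n$, the design, or the member of $\mathcal P$. All statements are for sufficiently large $n$.

### 2.2 Mean Squared Error

Let $I\subset[0,1]^d$ be a cube of side $n^{-1/(2\beta+d)}$ containing $x$, and let $\rho_p(v)=v\{p-1(v<0)\}$. Minimize $\sum_{X_i\in I}\rho_p\{Y_i-Q(X_i)\}$ over polynomials $Q$ of degree less than $\beta$. Let $\hat q_p$ be the fitted value at $x$, truncated to $[-M,M]$.

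**Proposition 1.** We have $\sup_{\mathcal P}E\{\hat q_p-q_p(x)\}^2\le Cn^{-2\beta/(2\beta+d)}$.

This is the rate of Chaudhuri (1991). We give the standard argument in the Appendix because we need it under exactly these conditions.

## 3. SUMS OF DOUBLE KERNELS

### 3.1 The Method

We use flat-top kernels (see Politis and Romano 1999) and write $g^*$ for the Fourier transform of $g$. Let $W$ be a real Schwartz function on $\mathbb R$ with $W^*=1$ near 0 and $W^*=0$ outside $[-1,1]$, and put $\Omega(v)=\int_{-\infty}^vW$. Let $K$ be a real Schwartz function on $\mathbb R^d$ with $K^*(\xi)=1$ for $|\xi|\le M+1$.

Write $r=r_m$. To allow for an irregular design, partition $[0,1]^d$ into equal cubes of side $\ell$, where $n\ell^d\asymp r^{-1/2}$. In each cell $I$, take the numbers $v_i$ of least Euclidean norm such that $\sum_{X_i\in I}v_iQ(X_i)=\int_IQ$ for all polynomials of degree less than $k=4d(d+2)$. The weights in (1) are

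$$w_i(h)=v_i\,h^{-d}K\{(X_i-x)/h\}.\tag{5}$$

For bandwidths $h_1>\cdots>h_L$, our estimator is

$$\hat F=\tilde F_{h_1,h_1}+\sum_{l=2}^L\big(\tilde F_{h_l,h_l}-\tilde F_{h_l,h_{l-1}}\big).\tag{6}$$

The two parts of each difference share their weights, so the rank is at most $L$. The telescoping form is borrowed from the combination technique for sparse grids (Griebel, Schneider, and Zenger 1992).

The $l$th difference recovers vertical detail at scales between $h_l$ and $h_{l-1}$. Because the quantile curves slope, it needs a horizontal window as narrow as $h_l$. This is affordable because essentially only responses within $h_{l-1}$ of $y$ contribute to it. With $h_0=1$, the variance of the $l$th term is at most a constant times

$$\sigma_l^2=h_{l-1}/(nh_l^d).$$

### 3.2 Bandwidth Selection

We choose the bandwidths so that

$$h_1=r^{1/s},\qquad h_L=r^{1/\alpha}\ge r,\qquad \sum_{l=1}^L(h_l^\beta+\sigma_l)\le Cr.\tag{7}$$

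Suppose first that $\alpha\gamma_L\ge s$ for some finite $L\le m$, as is always true for finite $m$. Take the least such $L$. Put $h_l=r^{\gamma_l/s}$ for $l<L$ and $h_L=r^{1/\alpha}$. The identities $nr^2=r^{-d/s}$ and $d\gamma_l=d+\gamma_{l-1}$ give $\sigma_l\le r$. Since $s\le\beta$, (7) follows.

In the remaining case, $m=\infty$, $d\ge2$, and $s=\alpha d/(d-1)$. Between $h_1=r^{1/s}$ and $h_L=r^{1/\alpha}$, insert all the numbers $r^{1/\alpha}\exp(d^j+j)$, $j=0,1,\dots$, that are smaller than $h_1$. Since $r^{(1-d)/\alpha}/n=r^2$, the bandwidth indexed by $j$ has

$$\sigma_l^2\le r^2\exp\{d^{j+1}+j+1-d(d^j+j)\}\le r^2e^{1-j}.$$

Also $\sigma_1=r$ and $\sigma_L^2\le er^2$, and the inserted bandwidths decrease at least geometrically. Hence (7) holds, with

$$L\le\log_d\log n+3.\tag{8}$$

### 3.3 Mean Squared Error

As in Yu and Jones (1998), the equation $\hat F(y)=p$ may have several roots. We measure the error of inversion by

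$$D=\sup\big\{|y-q_p(x)|:\ |y|\le M+1,\ \{\hat F(y)-p\}\{y-q_p(x)\}\le0\big\}.$$

Every root in $[-M-1,M+1]$ is within $D$ of $q_p(x)$. If on this interval $\hat F-p$ is negative to the left of some point and positive to its right, then $D$ is simply the absolute error of that point.

**Theorem 1.** Let $x\in(0,1)^d$ and fix $m\in\{1,2,\dots,\infty\}$. The estimator (6) has rank at most $m$ and, uniformly over $\mathcal P$,

$$\sup_yE\{\hat F(y)-F(y|x)\}^2\le Cr_m^2,\qquad ED^2\le Cr_m^2.$$

At the boundary, ordinary local polynomial weights give the same exponent up to an arbitrarily small loss.

**Theorem 2.** Let $x\in[0,1]^d$, and fix $m$ and $\epsilon>0$. Replace (5) by the weights of a least squares polynomial fit on a cube in $[0,1]^d$ of side $hn^{-\eta}$ containing $x$. For sufficiently small $\eta>0$ and a sufficiently large fixed degree, both bounds of Theorem 1 hold with $Cn^\epsilon r_m^2$ on the right.

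## 4. LIMITS OF PERFORMANCE

### 4.1 The Lower Bound

Let $f_0$ be the standard Cauchy density, shifted so that its $p$th quantile is 0. A subscript 0 on a moment means that all responses have density $f_0$. For inversion only, we need the kurtosis condition

$$E_0\{\hat F(0)-E_0\hat F(0)\}^4\le\kappa\,\{\operatorname{var}_0\hat F(0)\}^2<\infty,\tag{9}$$

with $\kappa$ fixed. Estimator (1) satisfies (9) for arbitrary weights, any fixed integrated kernel, and any $\delta\le1$, because $\Omega(-Y/\delta)$ is bounded and has variance bounded away from zero. The estimator of Theorem 1 also satisfies (9), as we check at the end of its proof.

**Theorem 3.** Let $x\in[0,1]^d$. Put $t_m=r_m/m$ for finite $m$, and $t_\infty=r_\infty$. Let $\hat F$ be any estimator of rank at most $m$.

(a) For some member of $\mathcal P$, $\ E\{\hat F(0)-F(0|x)\}^2\ge ct_m^2$.

(b) If (9) holds, then for some member of $\mathcal P$, $\ \Pr(D\ge ct_m)\ge c$.

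Neither $c$ nor the required size of $n$ depends on $m$; in (b) they may depend on $\kappa$. When $\alpha\gamma_m\le\beta$, the member of $\mathcal P$ can be chosen to have infinitely differentiable densities and quantile curves that are all affine.

The unfavorable distribution changes with $n$. There is thus no conflict with the expansion of Yu and Jones (1998), which concerns a fixed smooth distribution.

The proof applies the estimator to products of a horizontal bump and a vertical oscillation. If the bump is at least as wide as the oscillation, the product is a superposition of sloping waves, and small bias forces the normalized result to be near 1. If the bump is much narrower, small variance forces the result to be near 0. Taking $m+1$ scales in each direction produces a nearly triangular matrix of rank $m+1$, which an estimator of rank $m$ cannot do.

### 4.2 The Number of Terms

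**Corollary 1.** Let $x$ be interior. Consider either the MSE for $F(y|x)$, maximized over $y$ and $\mathcal P$, or $\sup_{\mathcal P}ED^2$ for estimators satisfying (9) with some fixed $\kappa$. The least rank that attains the check function rate $n^{-2\beta/(2\beta+d)}$ is as follows.

(a) If $\beta<\alpha\gamma_\infty$, it is the least $m$ with $\alpha\gamma_m\ge\beta$. For $d=1$, this is $\lceil\beta/\alpha\rceil$.

(b) If $d\ge2$ and $\beta=\alpha d/(d-1)$, it is $\{1+o(1)\}\log_d\log n$.

(c) If $d\ge2$ and $\beta>\alpha d/(d-1)$, no rank suffices. The best linear rate is $n^{-2\alpha/(2\alpha+d-1)}$, and the least rank attaining it is $\{1+o(1)\}\log_d\log n$.

Table 1 shows that all three cases occur with bounded densities and the usual two derivatives.

*Table 1. Exponent $a$ in the Best Worst-Case MSE $n^{-a}$, for $\alpha=1$ and $\beta=2$*

| $d$ | Rank 1 | Rank 2 | Rank 3 | Any rank | Check function |
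|---|---|---|---|---|---|
| 1 | 2/3 | 4/5 | 4/5 | 4/5 | 4/5 |
| 2 | 1/2 | 3/5 | 7/11 | 2/3 | 2/3 |
| 3 | 2/5 | 8/17 | 26/53 | 1/2 | 4/7 |

### 4.3 Conclusion

Over the classes considered here, one double kernel matches check function minimization only when the distribution function is as smooth vertically as the quantile curves are horizontally. Otherwise no choice of weights, kernels, or bandwidths made in advance closes the gap. Adding terms does help, and the $m$th is worth exactly $\alpha d^{1-m}$ further derivatives until $\beta$ is reached.

These results concern rates, and our construction uses $\alpha$, $\beta$, and $M$. The lower bound does not cover bandwidths selected from the responses, or the use of other information to choose among several roots. Nor does it cover methods that fit a slope inside the vertical kernel, such as that of Jones and Yu (2007).

## APPENDIX: PROOF OF THEOREMS

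Write $u_i=X_i-x$. We begin with three consequences of Condition 1.

**Lemma 1.** Let $Q$ range over polynomials of a fixed maximal degree. Let $I\subset[0,1]^d$ be a cube of volume $|I|\ge n^{\epsilon-1}$, with $\epsilon>0$ fixed.

(a) $\sum_{X_i\in I}Q(X_i)^2\ge cn|I|\sup_IQ^2$.

(b) Let $\Gamma$ be a linear functional with $|\Gamma Q|\le\sup_I|Q|$. The equations $\sum_{X_i\in I}a_iQ(X_i)=\Gamma Q$ are solvable, and the solution of least norm has $|a_i|\le C/(n|I|)$.

(c) If $h\le1$ and $nh^d\ge(\log n)^2$, then $\sum_i(1+|u_i|/h)^{-d-1}\le Cnh^d$.

*Proof.* By equivalence of norms on polynomials, $|\nabla Q|\le C|I|^{-1/d}\sup_I|Q|$ on $I$. So $|Q|\ge\frac12\sup_I|Q|$ on a subcube of volume $c|I|$, which gives (a).

By (a), summation over the design points in $I$ defines an inner product on the polynomials. Let $R$ represent $\Gamma$ in this inner product. The solution of least norm is $a_i=R(X_i)$, and $cn|I|\sup_IR^2\le\Gamma R\le\sup_I|R|$. This gives (b).

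For (c), at most $Cn(2^jh)^d$ points have $|u_i|\le2^jh$, and we sum over $j\ge0$. ∎

*Proof of Proposition 1.* Put $e=n^{-\beta/(2\beta+d)}$, so that the number of points in $I$ is of order $e^{-2}$. The Taylor polynomial $Q_0$ of $q_p$ at $x$ is within $Ce$ of $q_p$ on $I$. Let

$$S(Q)=\sum_{X_i\in I}\big[\rho_p\{Y_i-Q_0(X_i)-Q(X_i)\}-\rho_p\{Y_i-Q_0(X_i)\}\big].$$

Moving a distance $|v|\le1$ from the true quantile increases the expected check loss by between $v^2/(2M)$ and $Mv^2/2$. By Lemma 1(a), $ES(Q)\ge ct^2-C$ on the sphere $\sup_I|Q|=te\le1/2$.

Let $V$ be the supremum of $|S-ES|$ over this sphere. Symmetrization and contraction give $EV\le Ct$, and changing one response changes $V$ by at most $2te$. The bounded differences inequality then shows that $S>0$ on the whole sphere with probability at least $1-\exp(-ct^2)$, for $C\le t\le1/(2e)$. (See Boucheron, Lugosi, and Massart 2013 for these inequalities.) On that event, convexity puts every minimizer inside the sphere. Integrating the tail bound and using the truncation completes the proof. ∎

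For the weights (5), Lemma 1(b) gives $|v_i|\le C/n$. Hence, for every fixed $N$,

$$|w_i(h)|\le C_N(nh^d)^{-1}(1+|u_i|/h)^{-N}.\tag{A.1}$$

By (7), $nh_l^d=h_{l-1}/\sigma_l^2\ge c/r$. So Lemma 1(c) applies to every $h\in[h_L,1]$, and $(\ell/h)^d\le Cr^{1/2}$ for these $h$.

**Lemma 2.** If $x$ is interior and $h_L\le h\le\delta\le1$, then, uniformly in $y$ and over $\mathcal P$,

$$\Big|E\tilde F_{h,\delta}(y)-\int W(t)F(y-\delta t|x)\,dt\Big|\le C(h^\beta+n^{-1}).$$

*Proof.* Let $U$ be uniform on $(0,1)$. Then $Y_i$ has the law of $q_U(x+u_i)$. The variable $A=q_U(x)$ has density at most $M$, and the integral in the statement equals $E\,\Omega\{(y-A)/\delta\}$.

Write the Taylor polynomial of $q_U(x+u)$ of degree $\lceil\beta\rceil-1$ as $Q(u)=A+b^Tu+R(u)$. Here $|b|\le M$, and $R$ has bounded coefficients and only terms of degree at least 2. Put $\varphi(u)=\Omega[\{y-Q(u)\}/\delta]$.

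We first replace $q_U$ by $Q$. The two differ by at most $C|u|^\beta$, and both are within $C|u|$ of $A$. Thus

$$E\Big|\Omega\Big(\frac{y-q_U(x+u)}{\delta}\Big)-\varphi(u)\Big|\le\frac{C|u|^\beta}{\delta}\int\sup_{|t|\le C|u|}\Big|W\Big(\frac{a+t}{\delta}\Big)\Big|\,da\le C|u|^\beta\Big(1+\frac{|u|}{\delta}\Big).$$

By (A.1) and Lemma 1(c), summing against $|w_i(h)|$ gives $O(h^\beta)$.

Next we replace the sum by an integral. On the design cube, the $k$th derivatives of $h^{-d}K(u/h)\varphi(u)$ are $O(h^{-d-k})$. Taylor expansion in each cell shows that $\sum_iw_i(h)\varphi(u_i)$ differs from the integral of this function over the cube by at most

$$Ch^{-d}(\ell/h)^k\le Cnr^{k/(2d)}\le C/n,$$

because $r\le n^{-1/(d+2)}$. Since $x$ is interior, extending the integral to $\mathbb R^d$ costs $O(h^\beta)$.

It remains to evaluate $\int K(v)\varphi(hv)\,dv$. For $|b'|\le M$, any multi-index $\nu$, and any $j\ge0$,

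$$\int K(v)\,v^\nu\,\Omega^{(j)}(a-b'^Tv)\,dv=\Omega^{(j)}(a)\,1(\nu=0).\tag{A.2}$$

For $j\ge1$ this follows by Fourier inversion, since $K^*=1$ near $\omega b'$ whenever $W^*(\omega)\ne0$. For $j=0$, the two sides have the same derivative in $a$, and both vanish as $a\to-\infty$.

Now $\varphi(hv)=\Omega\{a-b'^Tv-R(hv)/\delta\}$, with $a=(y-A)/\delta$ and $b'=hb/\delta$. Also $|R(hv)/\delta|\le Ch(1+|v|)^\beta$. Expand in powers of $R(hv)/\delta$, with remainder of order $\lceil\beta\rceil$. By (A.2), the leading term integrates to $\Omega(a)$ and the other terms to zero. The remainder contributes $O(h^\beta)$. Taking the expectation over $U$ completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 2 to each part of (6). The integrals telescope to $\int W(t)F(y-h_Lt|x)\,dt$. This equals $F(y|x)+O(h_L^\alpha)$, because all moments of $W$ of positive order vanish. By (7) and (8), the bias is $O(r)$ uniformly in $y$.

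The $l$th term of (6) is $\sum_iw_i(h_l)G_l(y-Y_i)$, where $G_1(v)=\Omega(v/h_1)$ and $G_l(v)=\Omega(v/h_l)-\Omega(v/h_{l-1})$ for $l\ge2$. Since $r\le h_l$, both $G_l$ and $rG_l'$ are bounded. For $l\ge2$, both are at most $C(1+|v|/h_{l-1})^{-2}$ in absolute value. Their second moments at $y-Y_i$ are therefore at most $Ch_{l-1}$.

Let $Z_l(y)$ be the $l$th term minus its mean. Both $\sum_iw_i(h_l)^2$ and $\max_i|w_i(h_l)|$ are at most $C/(nh_l^d)$. Moreover $1/(nh_l^d)=\sigma_l^2/h_{l-1}\le C\sigma_l$, by (7). Hence

$$EZ_l(y)^4+E\{rZ_l'(y)\}^4\le C\sigma_l^4+C\sigma_l^2(nh_l^d)^{-2}\le C\sigma_l^4.\tag{A.3}$$

On an interval $J$ of length $r$, $\sup_J|Z_l|$ is at most the absolute value at one endpoint plus $\int_J|Z_l'|$. Minkowski's inequality, (7), and the bias bound give

$$E\sup_{y\in J}|\hat F(y)-F(y|x)|^4\le Cr^4.\tag{A.4}$$

This proves the first assertion.

By Condition 4, $|F(y|x)-p|\ge c|y-q_p(x)|$ for $|y|\le M+1$. Apply (A.4) and Markov's inequality to successive intervals of length $r$ on each side of $q_p(x)$. For integers $j\ge1$, we obtain

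$$\Pr(D>jr)\le C\sum_{j'\ge j}j'^{-4}\le Cj^{-3}.$$

Thus $ED^2\le Cr^2$.

Finally we check (9). The fourth central moment is $O(r^4)$ by (A.3). When $|Y_i|\ge1$, observation $i$ contributes $w_i(h_1)1(Y_i<0)+O(n^{-2})$ to $\hat F(0)$. So

$$\operatorname{var}_0\hat F(0)\ge c\sum_iw_i(h_1)^2-O(n^{-3}).$$

Letting $y\to\infty$ in Lemma 2 gives $\sum_iw_i(h_1)=1+o(1)$. By (A.1), at least half of this sum comes from the $O(nh_1^d)$ points with $|u_i|\le Ch_1$. The Cauchy–Schwarz inequality gives $\sum_iw_i(h_1)^2\ge c/(nh_1^d)=cr^2$, and (9) follows. ∎

*Proof of Theorem 2.* The new weights are those of Lemma 1(b) with $\Gamma Q=Q(x)$. The lemma applies for small $\eta$, since $nh_l^d\ge c/r$. The weights reproduce polynomials, vanish unless $|u_i|\le Chn^{-\eta}$, and satisfy

$$\sum_i|w_i(h)|\le C,\qquad |w_i(h)|\le Cn^{d\eta}/(nh^d).$$

The first step in the proof of Lemma 2 is unchanged. If the degree is $k'-1$ with $k'\eta\ge1$, Taylor expansion at $u=0$ gives $\sum_iw_i(h)\varphi(u_i)=\varphi(0)+O(n^{-1})$. So the conclusion of Lemma 2 holds for every $x$.

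The bounds (A.3) and (A.4), and hence that for $ED^2$, increase by a factor of at most $n^{4d\eta}$. Take $4d\eta\le\epsilon$. ∎

We turn to the lower bound. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$. For a smooth function $\phi$ with integral zero, write

$$\Phi(a)=\int_{-\infty}^a\phi,\qquad\theta(\phi)=\Phi(0),\qquad\|\phi\|_*=\sup|\phi/f_0|+\|\Phi\|_\alpha.$$

For $\|\phi\|_*\le1/2$ and $|b|\le b_0=1/(4\sqrt d)$, define the *test law* $(\phi,b)$ by taking the response at $z$ to be

$$Y=A+\chi(A)\,b^T(z-x),\qquad A\sim f_0+\phi.$$

The map $A\mapsto Y$ has derivative in $[1/2,3/2]$, has bounded higher derivatives, and moves points by at most $1/4$. Hence every quantile curve is affine, every conditional density lies between $cf_0$ and $Cf_0$, and $\|F(\cdot|z)\|_\alpha$ is bounded. These bounds do not involve $M$, so all test laws belong to $\mathcal P$. Also $F(0|x)-p=\theta(\phi)$.

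Put $T=\hat F(0)-p$ and $\sigma^2=\operatorname{var}_0T$. If $\sigma<\infty$, we can write

$$T=E_0T+\sum_i\psi_i(Y_i),\qquad\int\psi_if_0=0,\qquad\sum_i\int\psi_i^2f_0=\sigma^2.$$

By (2), the functions $\psi_i$ span a space of dimension at most $m$.

**Lemma 3.** Let $\alpha\gamma_m\le\beta$ and $c_0>0$. There is $c_1>0$, independent of $m$ and $n$, with the following property for $t=c_1t_m$. For every estimator of rank at most $m$ with $\sigma<\infty$, some test law has

$$|\theta(\phi)|=t\qquad\text{and}\qquad\operatorname{sgn}\{\theta(\phi)\}\,ET\le c_0\sigma.$$

*Proof.* Suppose instead that $\operatorname{sgn}\{\theta(\phi)\}ET>c_0\sigma$ for every test law with $|\theta(\phi)|=t$. The constants $C$ below do not depend on $m$ or on $c_1\le1$.

*Step 1: Normalization.* Define

$$\Lambda_b(\phi)=\sum_i\int\psi_i\{a+\chi(a)b^Tu_i\}\,\phi(a)\,da.$$

This is the change in $ET$ between the test laws $(0,b)$ and $(\phi,b)$. Fix a smooth $\phi_0$ supported in $2\le|a|\le3$, with integral zero and $\theta(\phi_0)=1$. Since $\chi$ vanishes on its support, $\lambda=\Lambda_b(\phi_0)$ does not depend on $b$.

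Let $\theta(\phi)=0$ and $\|\phi\|_*\le1/4$. Comparing the test laws $(\pm\phi+t\phi_0,b)$ with $(-t\phi_0,b)$ gives

$$\pm\Lambda_b(\phi)+2t\lambda>2c_0\sigma.$$

Taking $\phi=0$ shows that $\lambda>0$ and $\sigma\le t\lambda/c_0$. For a general $\phi$, apply the inequality to a multiple of $\phi-\theta(\phi)\phi_0$. We obtain

$$\sigma\le Ct\lambda,\qquad|\lambda^{-1}\Lambda_b(\phi)-\theta(\phi)|\le Ct\|\phi\|_*\quad\text{for all }|b|\le b_0.\tag{A.5}$$

*Step 2: Products as superpositions of waves.* Choose a real Schwartz function $g$ on $\mathbb R^d$ with $g(0)=1$ and $g^*$ supported in $|\xi|\le b_0$. Choose a real Schwartz function $\zeta$ on $\mathbb R$ with $\theta(\zeta)=1$ and $\zeta^*$ supported in $1\le|\omega|\le2$. Put

$$H(a,b)=(2\pi)^{-d-1}\int|\omega|^d\,g^*(-\omega b)\,\zeta^*(\omega)\,e^{\mathrm i\omega a}\,d\omega.$$

This function is real and vanishes for $|b|>b_0$. Both $H(\cdot,b)$ and its primitive are Schwartz functions, uniformly in $b$. Substituting $\xi=-\omega b$ in the Fourier inversion formula gives

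$$g(u)\zeta(v)=\int H(v-b^Tu,b)\,db.\tag{A.6}$$

This is the classical plane wave decomposition behind Radon inversion; see Beran, Feuerverger, and Hall (1996) for a use of that inversion in regression. Setting $u=0$ shows that $\int\theta\{H(\cdot,b)\}\,db=1$.

Put $\zeta_\delta(v)=\delta^{-1}\zeta(v/\delta)$ for $\delta<1$, and $\zeta_1=\phi_0$. For $0<h\le\infty$, define

$$B(h,\delta)=\lambda^{-1}\sum_ig(u_i/h)\int\psi_i\,\zeta_\delta.$$

In particular, $B(\infty,1)=1$.

*Step 3: Wide bumps.* We claim that

$$|B(h,\delta)-1|\le Ct\delta^{-\alpha}\qquad\text{if }\delta\le h\le\infty\text{ and }\delta\le n^{-1/(2\beta+d)}.\tag{A.7}$$

Let $\phi_b(a)=\delta^{-1}H(a/\delta,b)$ and $b'=\delta b/h$, so that $|b'|\le b_0$ whenever $|b|\le b_0$. By (A.6),

$$\lambda B(h,\delta)=\int_{|b|\le b_0}\Big\{\sum_i\int\psi_i(a+b'^Tu_i)\,\phi_b(a)\,da\Big\}\,db.$$

The expression in braces differs from $\Lambda_{b'}(\phi_b)$ only through the region $|a|>1$. There $|\phi_b|\le C_N\delta^Nf_0$ for every $N$. For a large fixed $N$, the difference is therefore at most

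$$C_N\delta^N\sum_i\int|\psi_i|f_0\le C_N\delta^N\sqrt n\,\sigma\le Ct\lambda.$$

Since $\alpha\ge1$, we have $\|\phi_b\|_*\le C\delta^{-\alpha}$. Also $\int\theta(\phi_b)\,db=1$. So (A.5) gives (A.7).

*Step 4: Narrow bumps.* If $h\le1$ and $nh^d\ge(\log n)^2$, then the Cauchy–Schwarz inequality, Lemma 1(c), and (A.5) give

$$|B(h,\delta)|\le\frac\sigma\lambda\Big\{\sum_ig(u_i/h)^2\int\frac{\zeta_\delta^2}{f_0}\Big\}^{1/2}\le Ct\Big(\frac{nh^d}{\delta}\Big)^{1/2}.\tag{A.8}$$

*Step 5: The rank.* Let $m$ be finite and $r=r_m$, and recall that $s=\alpha\gamma_m$. Put $\delta_j=r^{\gamma_j/s}$ for $0\le j\le m$. Then

$$\delta_0=1,\qquad\delta_1\le n^{-1/(2\beta+d)},\qquad\delta_m^\alpha=r,\qquad n\delta_j^d=\delta_{j-1}/r^2\ge1/r\quad(j\ge1).$$

Form the matrix $\mathbf B$, with indices $0\le j,j'\le m$, whose entries are $B(\infty,\delta_{j'})$ in row 0 and $B(\delta_j,\delta_{j'})$ in row $j\ge1$. Each row is the image of a linear combination of the $\psi_i$ under one fixed linear map. Hence $\mathbf B$ has rank at most $m$.

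By (A.7) and $B(\infty,1)=1$, each entry with $j\le j'$ is within $Ct/r$ of 1. By (A.8), each entry with $j>j'$ has absolute value at most

$$C(t/r)(\delta_{j-1}/\delta_{j'})^{1/2}\le Ct/r.$$

Thus $\mathbf B$ differs entrywise by at most $Cc_1/m$ from the upper triangular matrix $\mathbf U$ of ones. The inverse of $\mathbf U$ is bidiagonal, with absolute row sums at most 2. So the absolute row sums of $\mathbf U^{-1}(\mathbf B-\mathbf U)$ are at most $4Cc_1$. For small $c_1$, the matrix $\mathbf B$ is therefore invertible and has rank $m+1$, a contradiction.

If $m=\infty$, then $d\ge2$ and $s=\alpha d/(d-1)$. Take $r=r_\infty$ and $\delta=r^{1/\alpha}$, so that $n\delta^{d-1}=r^{-2}$. Then (A.7) gives $|B(\delta,\delta)-1|\le Cc_1$, whereas (A.8) gives $|B(\delta,\delta)|\le Cc_1$. These are incompatible for small $c_1$. ∎

*Proof of Theorem 3.* Suppose first that $\alpha\gamma_m\le\beta$.

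For (a), take $c_0=1/2$ in Lemma 3, and suppose that the MSE is at most $t^2/4$ under every test law. Then $\sigma\le t/2$. Whenever $|\theta(\phi)|=t$, we also have $\operatorname{sgn}\{\theta(\phi)\}ET\ge t/2>\sigma/2$. This contradicts the lemma.

For (b), condition (9) gives $\sum_i\int\psi_i^4f_0\le\kappa\sigma^4$. Under a test law, all densities lie between $cf_0$ and $Cf_0$. Hence $\operatorname{var}T\asymp\sigma^2$ and $E(T-ET)^4\le C\sigma^4$.

By Hölder's inequality, $E|T-ET|\ge c\sigma$. The positive and negative parts of $T-ET$ have equal means. Applying the Paley–Zygmund inequality to each gives a constant $c_0>0$ such that

$$\Pr(T-ET\ge c_0\sigma)\ge c_0,\qquad\Pr(T-ET\le-c_0\sigma)\ge c_0.$$

These inequalities are trivial if $\sigma=0$.

Apply Lemma 3 with this $c_0$. Under the resulting test law, $\Pr\{\theta(\phi)T\le0\}\ge c_0$. Now $\theta(\phi)$ has the sign of $-q_p(x)$, and $|q_p(x)|\ge t/M$. Taking $y=0$ in the definition of $D$ gives $\Pr(D\ge t/M)\ge c_0$.

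If $\alpha\gamma_m>\beta$, then $r=r_m=n^{-\beta/(2\beta+d)}$, and the usual two-point argument applies (see Stone 1980). Let $h=r^{1/\beta}$, and consider the two laws

$$Y=A\pm c_2r\,\chi(|z-x|/h),\qquad A\sim f_0.$$

For small $c_2$, both belong to $\mathcal P$, and the Kullback–Leibler divergence between the two samples is at most $Cc_2^2r^2nh^d\le1/2$. By Pinsker's inequality, under one of them $T$ is zero or has the wrong sign with probability at least $1/4$. On this event, $D\ge c_2r$ and $|\hat F(0)-F(0|x)|\ge cr$. This proves both parts. ∎

*Proof of Corollary 1.* Part (a), and the rate in part (c), follow directly from Theorems 1 and 3. In (b) and (c), the upper bound on the rank is (8).

For the lower bound on the rank, $\gamma_m=\gamma_\infty(1-d^{-m})$ gives $r_m/r_\infty\ge\exp(cd^{-m}\log n)$. If $m\le(1-\epsilon)\log_d\log n$ along a subsequence, then $t_m/r_\infty\ge m^{-1}\exp\{c(\log n)^\epsilon\}\to\infty$ along it. Theorem 3, which is uniform in $m$, then excludes the rate $r_\infty^2$. ∎
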